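# Statistical Depth for General Point Processes via a Canonical Extension of the Log-Ratio Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

The isometric log-ratio (ILR) depth of Zhou, Ma and Wu ranks the realizations of a homogeneous Poisson process by their density in log-ratio coordinates. Its extension by time rescaling requires the conditional intensity, and for history-dependent processes it loses both the unique center and the monotone decay from it. We show that every process with locally well-behaved likelihood, meaning one bounded above and away from zero at each cardinality, has its own counterpart of the ILR transformation. This map is the only homeomorphism, up to affine maps, that satisfies Gauss's principle of the arithmetic mean, and it always produces a log-concave density. The resulting *moment depth* has all four required properties and determines the law of the process. It yields the ILR, Dirichlet and Mahalanobis rankings as special cases. Its sample version needs no intensity model or bandwidth and is uniformly consistent. Over all processes with conditional intensity between two positive constants, the minimax probability of a ranking error from $n$ realizations is $\exp\{-(1+o(1))\sqrt{2\log n\log\log n}\}$, and the sample depth attains it.

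## 1 Introduction

This paper is about ranking the realizations of a temporal point process, from the most typical to the most outlying, when the events depend on one another. Such dependence is common. A neuron's firing depends on its previous spikes, and an earthquake triggers aftershocks.

Statistical depth provides such rankings for multivariate data. The subject began with Tukey (1975), and Zuo and Serfling (2000) set out its axioms. The halfspace depth and the zonoid depth (Koshevoy and Mosler, 1997) have convex central regions whatever the shape of the data. The Monge–Kantorovich depth (Chernozhukov et al., 2017) follows non-convex shapes, but it needs a reference law and gives up affine invariance and monotonicity along rays.

For point processes, Liu and Wu (2017) applied the Mahalanobis depth to the event times given their number. Qi, Chen and Wu (2021) introduced the Dirichlet depth, which respects the order of the events. Its direct version has the required formal properties, but it depends on the distribution only through the mean. Zhou, Ma and Wu (2022) sought a depth derived from the distribution itself. They mapped the inter-event times to Euclidean space by the ILR transformation and showed that a homogeneous Poisson process then has a log-concave density. That density defines the ILR depth.

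Beyond the homogeneous case they used time rescaling, and they noted its limits. For non-Poisson processes the center need not be unique and monotonicity fails. The conditional intensity must be modeled, and their consistency theorem covers only Poisson processes. They closed by asking for other ways to extend the ILR depth to general processes. Later work keeps time rescaling (Zhou and Wu, 2023) or treats a different sampling scheme (Shen et al., 2025).

We answer this question by adapting the transformation to the process. The starting point is that the score of the ILR density is a *linear* function of the inter-event times. This is the property by which Gauss (1809) derived the normal law. We prove the following.

1. Gauss's property selects an essentially unique transformation for every regular process, and the transformed density is log-concave (Theorem 2.1).
2. The three earlier rankings are special cases of the resulting depth (Section 2.3.2).
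3. The depth has all four required properties, every contour is balanced about the center, and the depth determines the process (Theorem 2.2).
4. The sample depth is consistent for every process that has a conditional intensity, and uniformly so for regular ones (Theorem 3.1).
5. The sample ranks are minimax optimal up to logarithms at each cardinality $k\ge2$. Over all cardinalities together, they attain the exact constant in the exponent of the minimax risk (Theorem 3.2).

Existence rests on the moment measure theorem of Cordero-Erausquin and Klartag (2015), which grew out of toric Kähler geometry (see Berman and Berndtsson, 2013). The log-sum-exp potential of the simplex is a standard example there. To our knowledge the connection with depth is new. The stability bounds of Machado and Ramos (2025) and Bonnet and Rubinstein (2026) control the log-concave density in $L^1$ by the square root of a Wasserstein distance, up to a logarithm. Ranks also involve the transformation, and their optimal rate requires the nearly linear bound of Lemma 3.1.

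Section 2 constructs the depth and states its properties. Section 3 treats the sample version, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Depth Methods

### 2.1 Framework and notation

Take the time domain to be $[0,1]$. Let $\mathbb S_k=\{s\in\mathbb R^k:0\le s_1\le\dots\le s_k\le1\}$, with interior $\mathbb S_k^\circ$, boundary $\mathbb B_k$ and uniform probability law $U$. Put $\mathbb S=\bigcup_k\mathbb S_k$. The inter-event times are $u_i=s_i-s_{i-1}$ for $1\le i\le k+1$, where $s_0=0$ and $s_{k+1}=1$.

Let $N$ be the number of events, $p_k=P(N=k)$, and $\mu_k$ the law of the event times given $N=k$. Following Zhou, Ma and Wu (2022), the overall depth of $s\in\mathbb S_k$ is
$$D(s)=w(k)^rD_c(s;\mu_k),\qquad w(k)=\frac{D_1(k)}{\max_jD_1(j)},$$
where $D_1(k)=\min\{P(N\le k),P(N\ge k)\}$, $r>0$ is fixed, and $D_c=1$ on $\mathbb S_0$. The conditional depth $D_c$ should:

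1. be continuous and vanish on $\mathbb B_k$;
2. have a unique maximum, at a center defined by some symmetry;
3. decrease along rays from the center;
4. be invariant under scaling and translation of time.

**Definition 1.** A law $\mu$ on $\mathbb S_k$ is *$A$-regular* if $1/A\le d\mu/dU\le A$, and *regular* if this holds for some $A$. A process is *regular* if $p_k>0$ and $\mu_k$ is regular for every $k\ge1$.

If the conditional intensity is $\lambda(t\mid\mathcal H_t)$, then $p_k\mu_k$ has Lebesgue density
$$\prod_{i=1}^k\lambda(s_i\mid\mathcal H_{s_i})\,\exp\Big(-\int_0^1\lambda(t\mid\mathcal H_t)\,dt\Big).$$
Hence Hawkes processes with a constant positive baseline and a bounded nonnegative kernel are regular. So are Markov interval processes whose two factors are bounded above and away from zero.

For $0<a<b$, let $\mathcal P(a,b)$ be the class of all processes with $a\le\lambda\le b$. No smoothness or Markov property is imposed. In this class
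$$\frac{a^ke^{-b}}{k!}\le p_k\le\frac{b^k}{k!},\qquad \mu_k\text{ is $A$-regular with }A=(b/a)^ke^{b-a}.\tag{2.1}$$

When $k$ is fixed, $S$ denotes a random vector with law $\mu$ and mean $m$. A law is *non-degenerate* if it is not concentrated on an affine hyperplane.

### 2.2 The moment transformation on the simplex

Let $\Psi$ be the ILR matrix, whose columns $\Psi_1,\dots,\Psi_{k+1}$ sum to zero. For a homogeneous Poisson process, Zhou, Ma and Wu (2022) showed that $x=\operatorname{ilr}(u)$ has density $f(x)\propto(\sum_pe^{x\cdot\Psi_p})^{-(k+1)}$. Differentiation gives
$$-\nabla\log f(\operatorname{ilr}(u))=(k+1)\Psi(u-\mathbb Eu).$$
Thus a sample with the correct arithmetic mean gives no likelihood evidence of a shift in ILR coordinates. We take this as the defining property.

**Definition 2.** A homeomorphism $T:\mathbb S_k^\circ\to\mathbb R^k$ satisfies *Gauss's principle* for $\mu$, with center $s_c\in\mathbb S_k^\circ$, if the following hold.

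- $T(S)$ has a positive $C^1$ density $f$.
- For every $n\ge1$ and all $s^1,\dots,s^n\in\mathbb S_k^\circ$ with average $s_c$, the likelihood $\theta\mapsto\prod_if(T(s^i)-\theta)$ is maximal at $\theta=0$.

The definition asks for neither monotonicity of $T$ nor log-concavity of $f$. We use two published results.

**Fact 1** (Cordero-Erausquin and Klartag, 2015, Theorem 2). Let $\mu$ be a non-degenerate law on $\mathbb R^k$ with finite mean $m$. There is an essentially continuous convex function $\varphi$ such that $e^{-\varphi}$ is a probability density and
$$m+\nabla\varphi(X)\sim\mu\quad\text{when }X\sim e^{-\varphi}.$$
It is unique up to translation of its argument.

We call $\varphi$ the *potential* of $\mu$. Essential continuity means that $\varphi$ is lower semicontinuous and is infinite at almost every boundary point of its domain, with respect to surface measure. Every finite convex function qualifies. If $\mu$ has bounded support, then $\nabla\varphi$ is bounded, and essential continuity forces $\varphi$ to be finite and Lipschitz on $\mathbb R^k$.

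**Fact 2** (Cordero-Erausquin and Figalli, 2019, Theorem 1, extending Caffarelli's theory; elementary for $k=1$). Take a probability density on $\mathbb R^k$ and one on an open convex set $\Omega$, each bounded above and away from zero on bounded subsets of its domain. The Brenier map, that is, the gradient of a convex function pushing the first to the second, is a homeomorphism of $\mathbb R^k$ onto $\Omega$. It is a $C^1$ diffeomorphism if both densities are locally Hölder.

**Theorem 2.1.** *Let $\mu$ be regular with potential $\varphi$. The moment transformation*
$$T_\mu(s)=(\nabla\varphi)^{-1}(s-m)$$
*satisfies Gauss's principle. Conversely, if $T$ satisfies the principle, then its center is $m$, the density of $T(S)$ is strictly log-concave, and $T$ equals $T_\mu$ followed by an invertible affine map.*

The proof is in Appendix B. In particular, the principle characterizes the ILR transformation, up to affine maps, in the homogeneous Poisson case.

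### 2.3 Moment depth for general point processes

#### 2.3.1 Definition

By Theorem 2.1, the ratio $f(T(s))/\max f$ depends only on $\mu$. We apply to it the function $1/(1-\log(\cdot))$ used for the ILR depth. The following form also covers empirical laws.

**Definition 3.** For $\mu$ as in Fact 1, the *outlyingness* and the *moment depth* are
$$O_\mu(s)=\inf\{\varphi(x)-\min\varphi:\ s-m\in\partial\varphi(x)\},\qquad D_c(s;\mu)=\frac1{1+O_\mu(s)},$$
where $\partial\varphi$ is the subdifferential and $\inf\emptyset=\infty$.

#### 2.3.2 Illustrations

**Proposition 2.1.** *Let $\Omega\subset\mathbb R^k$ be open and convex, and let $m\in\Omega$. Suppose $H\in C^2(\Omega)$ has positive definite Hessian and $\nabla H(\Omega)=\mathbb R^k$. Put*
$$O(s)=H(m)-H(s)-\nabla H(s)\cdot(m-s).$$
*The law with density proportional to $e^{-O}\det\nabla^2H$ has mean $m$, and its outlyingness on $\Omega$ is $O$.*

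*Proof.* The convex conjugate $H^*$ is finite, with gradient $(\nabla H)^{-1}$. Since $m$ is interior, $H^*(x)-m\cdot x$ grows at least linearly. Add a constant to obtain $\varphi$ with $\int e^{-\varphi}=1$. Then $\varphi(\nabla H(s))-\min\varphi=O(s)$, and a change of variables shows that $m+\nabla\varphi(X)$ has the stated density. Its mean is $m$ because $\int\nabla\varphi\,e^{-\varphi}=0$. So $\varphi$ is its potential. ∎

**Dirichlet laws.** Take $H=\alpha\sum_iu_i\log u_i$ with $\alpha>0$, and let $\bar u$ be the inter-event times of $m$. Then $\det\nabla^2H\propto1/\prod_iu_i$ and $O=\alpha\sum_i\bar u_i\log(\bar u_i/u_i)$. The inter-event times have the Dirichlet law with parameter $\alpha\bar u$. Moreover $e^{-O/\alpha}=\prod_i(u_i/\bar u_i)^{\bar u_i}$, which is the Dirichlet depth of Qi, Chen and Wu (2021).

**Homogeneous Poisson process.** Taking $\alpha=k+1$ and $\bar u_i=1/(k+1)$ gives $\mu=U$ and
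$$D_c(s;U)=\frac1{1-\log\big((k+1)^{k+1}\prod_iu_i\big)},$$
which is exactly the ILR depth.

**Gaussian laws.** A quadratic $H$ gives $O(s)=\frac12(s-m)^T\Sigma^{-1}(s-m)$, and hence the Mahalanobis ranking.

**Non-convex regions.** On $\mathbb R^2$, take $m=0$ and $H(y)=h(y_1)+h(y_2)$. Then $O(y)=o(y_1)+o(y_2)$ with $o'(t)=th''(t)$. If $h''(t)=t^{-2}$ near $1$, then $O$ is strictly concave near $(1,1)$, so some central regions are not convex.

#### 2.3.3 Mathematical properties

**Theorem 2.2.** *For every non-degenerate law $\mu$ with bounded support in $\mathbb R^k$:*

*(i) The moment depth is invariant under invertible affine maps.*

*(ii) $D_c(m)=1$, and $D_c$ is non-increasing along every ray from $m$.*

*(iii) $P(O_\mu(S)>t)\le P(\mathrm{Gamma}(k,1)>t)$ for all $t$.*

*If $\mu$ is a regular law on $\mathbb S_k$, then also:*

*(iv) $D_c$ is continuous on $\mathbb S_k$, vanishes there exactly on $\mathbb B_k$, and decreases strictly along each segment from $m$ to $\mathbb B_k$.*

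*(v) Every contour is balanced about the center: $\mathbb E[S\mid D_c(S)]=m$.*

*(vi) $D_c$ determines $\mu$ among regular laws. The overall depth $D$ determines the law of the process among regular processes.*

The proof is in Appendix C. All four properties of Section 2.1 therefore hold on $\mathbb S_k$ itself, with (v) as the symmetry that defines the center. Part (iii) gives an outlier threshold that is valid without any model.

**Remark 2.1.** There is also a version invariant under time warping. For regular $\mu$, let $F(t)=k^{-1}\sum_iP(S_i\le t)$, and apply $F$ to every event before computing the depth. The map $F$ is deterministic and bi-Lipschitz, so the new law is regular and (ii)–(v) hold in the new clock. A warping $\gamma$ replaces $F$ by $F\circ\gamma^{-1}$ and leaves this depth unchanged. For an inhomogeneous Poisson process, $F$ is the normalized cumulative intensity and the new law is $U$. This version then equals the time-rescaled ILR depth.

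## 3 Asymptotic Theory

Given $n$ independent realizations, let $n_k$ be the number with $k$ events and $\hat\mu_k$ their empirical law. Set $\hat D_c=D_c(\cdot\,;\hat\mu_k)$ on $\mathbb S_k$, or $\hat D_c=0$ if $k\ge1$ and $\hat\mu_k$ is undefined or degenerate. The sample depth $\hat D$ combines $\hat D_c$ with the empirical version of $w$. Finding the potential of $\hat\mu_k$ is a convex problem in $n_k$ variables, for which Bonnet and Rubinstein (2026) give a Newton method.

**Theorem 3.1.** *For any process with a conditional intensity, with probability one, $\hat D(s)\to D(s)$ for $P$-almost every $s$. For a regular process,*
$$\sup_{s\in\mathbb S}|\hat D(s)-D(s)|\to0\quad\text{almost surely}.$$

The proof is in Appendix D. To obtain rates, we assess an estimator $\tilde D_c$ by the probability that it misranks two new realizations with the same number of events:
$$L_k(\tilde D_c)=\mu_k\otimes\mu_k\big\{(s,s'):(\tilde D_c(s)-\tilde D_c(s'))(D_c(s)-D_c(s'))\le0\big\},\qquad L=\sum_{k\ge1}p_kL_k.$$

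Cardinalities growing with $n$ dominate $L$, so we must track the dependence on $k$. In the next three lemmas $C$ is an absolute constant. The distance $W_\infty(\mu,\nu)$ is the least $t$ for which some coupling moves no point farther than $t$. The proofs are in Appendices E and F.

**Lemma 3.1.** *Let $\mu$ be $A$-regular, let $0<h\le1/(12kA)$, and let $\nu$ be a law on $\mathbb S_k$ with $W_\infty(\mu,\nu)\le h/2$. Then $\nu$ is non-degenerate, and for some $c_0\in\mathbb R$,*
$$\int\min\{1,|O_\nu-O_\mu-c_0|\}\,d\mu\le\big(2kA\log(1/h)\big)^C\,h.$$

**Lemma 3.2.** *Let $\nu$ be the empirical law of $n\ge3$ independent draws from an $A$-regular $\mu$. With probability at least $1-1/n$,*
$$W_\infty(\mu,\nu)\le(2kA\log n)^C\,n^{-1/\max(k,2)}.$$

**Lemma 3.3.** *If $\mu$ is $A$-regular and $k\ge2$, then $O_\mu(S)$ has a density bounded by $(2kA)^C$. For $k=1$, its density at $t$ is at most $(2A)^Ct^{-1/2}$.*

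**Theorem 3.2.** *Fix $0<a<b$. There are $c,C>0$, depending only on $a$ and $b$, such that for all $k\ge2$ and $n\ge3$,*
$$c^kn^{-1/k}\le\inf_{\tilde D_c}\sup_{\mathcal P(a,b)}\mathbb EL_k(\tilde D_c)\le\sup_{\mathcal P(a,b)}\mathbb EL_k(\hat D_c)\le C^k(\log n)^Cn^{-1/k},\tag{3.1}$$
*where the infimum is over all estimators. Moreover, both $\inf_{\tilde D_c}\sup_{\mathcal P(a,b)}\mathbb EL(\tilde D_c)$ and $\sup_{\mathcal P(a,b)}\mathbb EL(\hat D_c)$ are of the form*
$$\exp\Big\{-(1+o(1))\sqrt{2\log n\,\log\log n}\Big\}.\tag{3.2}$$

*Proof.* The lower bound in (3.1) is proved in Appendix G.

For the upper bound, let $\mu_k$ be $A$-regular and put $e(s)=\min\{1,|O_{\hat\mu_k}(s)-O_{\mu_k}(s)-c_0|\}$. If $(s,s')$ is misranked, then either $\max\{e(s),e(s')\}=1$ or
$$|O_{\mu_k}(s)-O_{\mu_k}(s')|\le2\max\{e(s),e(s')\}.$$
For $k\ge2$, Lemma 3.3 therefore gives $L_k\le(2kA)^C\int e\,d\mu_k$. Condition on $n_k$ and apply Lemmas 3.1 and 3.2. After enlarging $C$,
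$$\mathbb E[L_k\mid n_k]\le(2kA\log n)^C(n_k+1)^{-1/k}.$$
If $n_k<3$ or $h$ exceeds $1/(12kA)$, this holds simply because $L_k\le1$. Since $\mathbb E(n_k+1)^{-1}\le(np_k)^{-1}$, Jensen's inequality yields
$$\mathbb EL_k\le(2kA\log n)^C(np_k)^{-1/k}.\tag{3.3}$$
With (2.1), this proves (3.1). For $k=1$ the same argument gives $L_1\le(2A)^C(\int e\,d\mu_1)^{1/2}$, and so $\mathbb EL_1\le C(\log n)^Cn^{-1/4}$.

Now use (2.1), (3.1) and $\sum_k2^{-k}\le1$. Both risks in (3.2) lie between
$$e^{-b}\max_{k\ge2}\frac{(ac)^kn^{-1/k}}{k!}\qquad\text{and}\qquad(\log n)^C\Big(Cn^{-1/4}+\max_{k\ge2}\frac{(2bC)^kn^{-1/k}}{k!}\Big).$$
With $\ell=\log n$, it remains to show that for each fixed real $\kappa$,
$$\min_{k\ge2}\{\log k!+\kappa k+\ell/k\}=(1+o(1))\sqrt{2\ell\log\ell}.$$
The choice $k=\lceil\sqrt{2\ell/\log\ell}\rceil$ achieves this value. If $k\le\sqrt\ell/\log\ell$, then $\ell/k\ge\sqrt\ell\log\ell$, while $\log k!+\kappa k$ is bounded below. For larger $k$ we have $\log k!+\kappa k\ge(\frac12-o(1))k\log\ell$, and the inequality of arithmetic and geometric means finishes the proof. ∎

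The bound (3.3) holds for every regular process, including Hawkes processes whose intensity is unbounded.

## 4 Summary and Future Work

The ILR transformation is the Poisson case of a transformation that exists, and is unique up to affine maps, for every regular point process. The associated depth keeps all four properties, determines the process, and is estimated by substituting the empirical law.

Several questions remain. Our rates concern ranks within a cardinality, and for the depth values we have proved only consistency. The slow rate (3.2) is unavoidable over the unrestricted class, so it would be useful to learn how much Markov structure or smoothness improves it. Intensities that vanish are covered by Theorem 2.2(i)–(iii) and the first part of Theorem 3.1, but not by the results that assume regularity. Finally, we have not studied numerical performance, and computation for large $k$ needs further work.

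## Appendix A. Basic estimates for the potential

Let $\varphi$ be the potential of a law with bounded support, and let $X\sim e^{-\varphi}$. If $\Phi$ is a $C^1$ vector field with $\mathbb E|\Phi(X)|<\infty$ and $\operatorname{div}\Phi\ge0$, then
$$\mathbb E[\Phi(X)\cdot\nabla\varphi(X)]=\mathbb E\operatorname{div}\Phi(X).\tag{A.1}$$
This follows by integrating by parts against increasing cutoff functions, since $\nabla\varphi$ is bounded.

**Lemma A.1.** *Let $x_0$ minimize $\varphi$, let $Z=\varphi(X)-\varphi(x_0)$, and let $G(t)=P(Z\le t)$.*

*(a) $Z$ is stochastically smaller than $\mathrm{Gamma}(k,1)$. On $(0,\infty)$ it has a density at most $kG(t)/t$.*

*(b) If $\mu$ lives on $\mathbb S_k$ and has covariance $\Sigma\succeq vI$, then*
$$\frac v{\sqrt k}|x-x_0|-2k\le\varphi(x)-\varphi(x_0)\le\sqrt k\,|x-x_0|.$$

*(c) An $A$-regular law has $\Sigma\succeq(6kA)^{-2}I$.*

*Proof.* (a) This is a known feature of log-concave densities; compare Fradelizi (1997). On a ray from $x_0$, let $\varrho(t)$ be the largest distance at which $\varphi-\varphi(x_0)\le t$. The function $\varrho$ is nonnegative and concave. Given the direction of $X-x_0$, the law of $Z$ is proportional to $e^{-t}d(\varrho(t)^k)$, with an atom $\varrho(0)^k$ at zero. Its density relative to the Gamma law is proportional to $(\varrho/t)^{k-1}\varrho'$, which is non-increasing. This gives the stochastic order. Also $\varrho'\le\varrho/t$, so
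$$e^{-t}k\varrho^{k-1}\varrho'\le\frac kte^{-t}\varrho^k\le\frac kt\int_{[0,t]}e^{-z}\,d(\varrho(z)^k).$$
Average over directions.

(b) The upper bound holds because $\mathbb S_k$ has diameter $\sqrt k$. Let $f\ge0$ be the conjugate of $\varphi(x_0+\cdot)-\varphi(x_0)$, and let $Y=\nabla\varphi(X)$. By (A.1),
$$\mathbb Ef(Y)=\mathbb E[(X-x_0)\cdot Y-Z]\le k.$$
For $|y|\le v/\sqrt k$, the weight $1+Y\cdot\Sigma^{-1}y$ lies in $[0,2]$ and defines a probability law under which $Y$ has mean $y$. Jensen's inequality gives $f(y)\le2k$. Taking conjugates proves the lower bound.

(c) The inverse covariance of uniform order statistics is $(k+1)(k+2)$ times the tridiagonal matrix with entries $-1,2,-1$. Its norm is at most $24k^2$. The inequality $\mu\ge U/A$ gives $\Sigma\succeq\Sigma_U/A$. ∎

## Appendix B. Proof of Theorem 2.1

**Existence.** By Fact 2, $m+\nabla\varphi$ is a homeomorphism of $\mathbb R^k$ onto $\mathbb S_k^\circ$. Thus $\varphi$ is $C^1$ and strictly convex, and $T_\mu(S)$ has density $e^{-\varphi}$. If the $s^i$ average to $m$, then $\sum_i\nabla\varphi(T_\mu(s^i))=0$. So the convex function $\theta\mapsto\sum_i\varphi(T_\mu(s^i)-\theta)$ is minimal at zero.

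**The score is linear.** Let $T$ satisfy the principle. Put $g=-\log f$ and $\Gamma(y)=\nabla g(T(s_c+y))$. Then $\Gamma$ is continuous, and $\sum_i\Gamma(y_i)=0$ whenever $\sum_iy_i=0$. Pairs and triples show that $\Gamma$ is additive near zero, so $\Gamma(y)=My$ there for some matrix $M$. The sample consisting of $y$ and $n$ copies of $-y/n$, with $n$ large, extends this identity to all $y$.

If $v^TM=0$ for some $v\ne0$, then $g$ is constant in direction $v$, contradicting $\int f=1$. Hence $M$ is invertible. It follows that $\nabla g$ is a homeomorphism of $\mathbb R^k$ onto the open convex set $\Omega=M(\mathbb S_k^\circ-s_c)$. Denote its inverse by $x(p)$.

**The density is log-concave.** This step is a case of a theorem of Ball (1980), and we give a direct proof. Put $g_p(x)=g(x)-p\cdot x$. Let $\Omega_0$ be the set of $p\in\Omega$ for which $x(p)$ is a global minimizer of $g_p$. It is closed in $\Omega$, and it contains zero by the principle with $n=1$.

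Let $p\in\Omega_0$. Choose a closed ball in $\Omega$ with center $p$ and radius $\varepsilon>0$, and let $K$ be its compact preimage under $\nabla g$. For any $x$, the function $z\mapsto g_p(z)+\varepsilon|z-x|$ attains its minimum. At a minimizer $|\nabla g_p(z)|\le\varepsilon$, so $z\in K$. Consequently
$$g_p(x)\ge\min g_p+\varepsilon\operatorname{dist}(x,K).$$
For $|p'-p|<\varepsilon$, the function $g_{p'}$ therefore attains its minimum, necessarily at $x(p')$. So $\Omega_0$ is open, and $\Omega_0=\Omega$. Thus $g$ has a supporting hyperplane at every point and is convex. It is strictly convex because $\nabla g$ is injective.

**Identification.** From $\int\nabla g\,e^{-g}=0$ we get $M(m-s_c)=0$, so $s_c=m$. The vector $M^TT(S)$ has density $e^{-\tilde\varphi}$, where $\tilde\varphi(x)=g(M^{-T}x)+\log|\det M|$. Moreover $\nabla\tilde\varphi(M^TT(s))=s-m$. By Fact 1, $\tilde\varphi$ is a translate of $\varphi$. Hence $M^TT-T_\mu$ is constant. ∎

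## Appendix C. Proof of Theorem 2.2

(i) The potential of $MS+v$ is $\varphi(M^Tx)-\log|\det M|$. Substitute this in Definition 3.

(ii) Zero is a subgradient at a minimizer of $\varphi$, so $O_\mu(m)=0$. Let $y\in\partial\varphi(x)$ and $0<\alpha<1$. Since $\varphi$ grows at least linearly, zero is interior to the domain of $\varphi^*$, and hence so is $\alpha y$. Thus $\alpha y\in\partial\varphi(x')$ for some $x'$. Monotonicity of $\partial\varphi$ gives $y\cdot(x-x')\ge0$, and therefore
$$\varphi(x)\ge\varphi(x')+\alpha y\cdot(x-x')\ge\varphi(x').\tag{C.1}$$

(iii) We have $O_\mu(m+\nabla\varphi(X))\le Z$. Apply Lemma A.1(a).

(iv) On $\mathbb S_k^\circ$ we have $O_\mu=\varphi\circ T_\mu-\min\varphi$, and on $\mathbb B_k$ we have $O_\mu=\infty$. Because $T_\mu$ is a homeomorphism, $|T_\mu(s)|\to\infty$ as $s$ approaches $\mathbb B_k$. This proves continuity. Strict convexity makes the first inequality in (C.1) strict when $y\ne0$.

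(v) For continuous $\zeta$ with compact support, put $\Xi(t)=-\int_t^\infty\zeta(z)e^{-z}dz$. Then $\Xi\circ\varphi$ has compact support, so
$$\mathbb E[\zeta(\varphi(X))\nabla\varphi(X)]=\int\nabla(\Xi\circ\varphi)\,dx=0.$$

(vi) The depth determines $m$ as its unique maximizer. Translate $\varphi$ so that its minimizer is zero. Then $\varphi^*$ is $C^1$ on $\mathbb S_k^\circ-m$, its gradient vanishes at zero, and
$$O_\mu(m+y)=y\cdot\nabla\varphi^*(y)-\varphi^*(y)+\varphi^*(0).$$
Integrating the derivative of $\alpha\mapsto(\varphi^*(\alpha y)-\varphi^*(0))/\alpha$ gives
$$\varphi^*(y)-\varphi^*(0)=\int_0^1O_\mu(m+\alpha y)\,\alpha^{-2}\,d\alpha.$$
With $\int e^{-\varphi}=1$, this recovers $\varphi$ and hence $\mu$.

Finally, $\max_{\mathbb S_k}D=w(k)^r$, so $D$ determines $w$ and every $\mu_k$. A maximizer $j$ of $w$ is a median of $N$. Thus $D_1(k)=P(N\le k)$ for $k<j$ and $D_1(k)=P(N\ge k)$ for $k>j$. With $D_1(-1)=0$, it follows that
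$$D_1(j)+\max\{D_1(j-1),D_1(j+1)\}=1.$$
This fixes the constant of proportionality between $w$ and $D_1$, and so determines the law of $N$. ∎

## Appendix D. Proof of Theorem 3.1

Almost surely, $\hat\mu_k\to\mu_k$ weakly for every $k$ with $p_k>0$. Fix such an outcome and such a $k\ge1$. The means $m_n$ and the covariances converge. For large $n$, let $\psi_n$ be the potential of $\hat\mu_k$, translated to be minimal at zero.

By Lemma A.1(b) and $\int e^{-\psi_n}=1$, the $\psi_n$ are equi-Lipschitz, bounded at zero, and bounded below by a common function of linear growth. Every subsequence thus has a further subsequence converging locally uniformly to a finite convex $\varphi$, with gradients converging almost everywhere. By dominated convergence, $\varphi$ is a potential of $\mu_k$. Outlyingness does not depend on the choice of translate, so it suffices to argue along such subsequences.

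Let $s_n\to s$. There are two cases to consider.

- Suppose $\varphi(x)-x\cdot(s-m)$ has a unique minimizer. By convexity, the minimizers of $\psi_n(x)-x\cdot(s_n-m_n)$ exist for large $n$ and converge to it. Hence $O_{\hat\mu_k}(s_n)\to O_{\mu_k}(s)$.
- Suppose it has no minimizer, so that $O_{\mu_k}(s)=\infty$. If $O_{\hat\mu_k}(s_n)$ had a bounded subsequence, the corresponding minimizers would be bounded. A limit point would then minimize $\varphi(x)-x\cdot(s-m)$. So $O_{\hat\mu_k}(s_n)\to\infty$.

The first case holds for $\mu_k$-almost every $s$, since $\mu_k$ has a density and $\varphi^*$ is differentiable almost everywhere on its domain. For regular $\mu_k$ the two cases cover the compact set $\mathbb S_k$, so $\hat D_c\to D_c$ uniformly there.

The empirical weights converge uniformly in $k$ by the Glivenko–Cantelli theorem. Since $w(k)\to0$ and all conditional depths lie in $[0,1]$, the convergence for a regular process is uniform on $\mathbb S$. ∎

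## Appendix E. Proof of Lemma 3.1

Step 1 is a quantitative form of the displacement convexity used by Santambrogio (2016). Step 2 treats the remainder as in Cordero-Erausquin (2017). Steps 3 and 4 use the average regularity of convex functions, an idea from the stability theory of optimal transport (Carlier, Delalande and Mérigot, 2025; Mérigot, 2026; Wang and Wang, 2026).

Write $\alpha\lesssim\beta$ for $\alpha\le(2kA\log(1/h))^C\beta$ with $C$ absolute.

**Setup.** By Lemma A.1(c) and the coupling, $\nu$ has standard deviation at least $1/(12kA)$ in every direction. Let $\varphi,\psi$ be the potentials of $\mu,\nu$, with $\varphi$ minimal at zero, and let $m'$ be the mean of $\nu$. Let $Q$ be the Brenier map from $e^{-\varphi}$ to $e^{-\psi}$. By Fact 2 it is a $C^1$ diffeomorphism, and its derivative is symmetric with eigenvalues $\lambda_i>0$.

Let $X\sim e^{-\varphi}$ and $V=Q(X)-X$. Translate $\psi$ so that every coordinate of $V$ has median zero. If $x_1$ minimizes $\psi$, then $-x_1$ is a coordinatewise median of $Q(X)-x_1-X$. By Lemma A.1 this vector has expected norm $\lesssim1$, so $|x_1|\lesssim1$.

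By gluing couplings, choose $X'\sim e^{-\psi}$ such that $Y=\nabla\varphi(X)$ and $Y'=\nabla\psi(X')$ satisfy $|Y-Y'|\le h$. Put $S=m+Y$ and $d=\mathbb E|X'-X|$. Lemma A.1 gives $\mathbb E|X|^2+\mathbb E|X'|^2\lesssim1$. Together with $P(\mathrm{Gamma}(k,1)>t)\le2^ke^{-t/2}$, it also provides $R\lesssim1$ such that
$$\mathbb E[(1+|X|+|X'|)\mathbf 1_{\mathcal E}]\le h,\qquad\mathcal E=\{\max(|X|,|X'|)>R-2\}.\tag{E.1}$$

**Step 1: the derivative of $Q$.** Since $Q(X)$ and $X'$ have the same law, convexity gives
$$\mathbb E[(Q(X)-X')\cdot Y']\le\mathbb E[\psi(Q(X))-\psi(X')]=0.$$
By (A.1), $\mathbb E[X'\cdot Y']=k$ and $\mathbb E[Q(X)\cdot Y]=\mathbb E\sum_i\lambda_i(X)$. Hence
$$\mathbb E\sum_i\lambda_i(X)-k\le\mathbb E[Q(X)\cdot(Y-Y')].$$
Exchanging the two laws gives $\mathbb E\sum_i\lambda_i(X)^{-1}-k\le\mathbb E[Q^{-1}(X')\cdot(Y'-Y)]$. Add these inequalities, and note that $X'-Q^{-1}(X')$ has the law of $V$. We obtain
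$$\Theta:=\mathbb E\sum_i(\lambda_i+\lambda_i^{-1}-2)(X)\le h\,(d+2\mathbb E|V|).\tag{E.2}$$
In particular $\Theta\lesssim1$.

**Step 2: the potentials.** Let $\chi(t)=\min(|t|,t^2)$. It satisfies $\chi(ct)\le c^2\chi(t)$ for $c\ge1$ and $\chi(t_1+\dots+t_l)\le l^2\sum_i\chi(t_i)$. For $\lambda>0$,
$$\chi(\lambda-1)\le2(\lambda+\lambda^{-1}-2),\qquad(\log\lambda)^2\le\lambda+\lambda^{-1}-2.$$

Cheeger's inequality for log-concave laws (Bobkov, 1999) states that $\mathbb E|F(X)|\le C(\mathbb E|X|^2)^{1/2}\,\mathbb E|\nabla F(X)|$ for locally Lipschitz $F$ with median zero. Let $1\le\kappa\lesssim1$ bound this constant, and take $F=\operatorname{sign}(V_i)\chi(V_i)$. Then
$$\mathbb E\chi(V_i)\le2\kappa\,\mathbb E[\min(|V_i|,1)|\nabla V_i|]\le\tfrac14\mathbb E\chi(V_i)+4\kappa^2\,\mathbb E\chi(|\nabla V_i|).$$
Since $|\nabla V_i|\le\max_j|\lambda_j-1|$, we get $\mathbb E\chi(|V|)\lesssim\Theta$. Every random variable $\xi$ satisfies $\mathbb E|\xi|\le\mathbb E\chi(\xi)+(\mathbb E\chi(\xi))^{1/2}$. So $\mathbb E|V|\lesssim\sqrt\Theta$, and (E.2) yields
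$$\Theta\lesssim hd+h^2.\tag{E.3}$$

Put $g=\psi-\varphi$. The change of variables formula reads $\psi(Q(x))-\varphi(x)=\sum_i\log\lambda_i(x)$. Both potentials are $\sqrt k$-Lipschitz, so $|g(X)|$ and $|g(Q(X))|$ are at most $\sqrt k|V|+\sum_i|\log\lambda_i(X)|$. Thus
$$\mathbb E\chi(g(X))+\mathbb E\chi(g(X'))\lesssim\Theta.$$
Using $|e^{-\varphi}-e^{-\psi}|\le\min(1,|g|)(e^{-\varphi}+e^{-\psi})$, we conclude that
$$\mathbb E|g(X)|\lesssim\sqrt\Theta,\qquad\mathbb E[g(X)-g(X')]=\int g\,(e^{-\varphi}-e^{-\psi})\lesssim\Theta.\tag{E.4}$$

**Step 3: the transformations.** For a convex $R$-Lipschitz function $f$ on $\mathbb R^k$, put
$$\Delta_tf(y)=\sum_{i=1}^k\big[f(y+t\sqrt k\,e_i)+f(y-t\sqrt k\,e_i)-2f(y)\big].$$
The ball of radius $t$ lies in the convex hull of the points $\pm t\sqrt k\,e_i$. Hence
$$0\le f(y+z)-f(y)-p\cdot z\le\Delta_tf(y)\qquad\text{for }|z|\le t,\ p\in\partial f(y).\tag{E.5}$$

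Write $\tau=t\sqrt k$. The $i$th summand is the difference between the function $f(\cdot+\tau e_i)-f$, which is bounded by $R\tau$, and its translate by $\tau e_i$. The symmetric difference of $\mathbb S_k$ and $\mathbb S_k+\tau e_i$ has relative volume $2(1-(1-\tau)_+^k)\le2k\tau$. Since $\mu\le AU$ and the summands are nonnegative,
$$\mathbb E\Delta_tf(Y)\le2Ak^3Rt^2\lesssim t^2.\tag{E.6}$$

Consider the nonnegative quantities
$$B=\varphi(X')-\varphi(X)-Y\cdot(X'-X),\qquad B'=\psi(X)-\psi(X')-Y'\cdot(X-X').$$
Their sum is $g(X)-g(X')+(Y'-Y)\cdot(X'-X)$. So $\mathbb EB\lesssim hd+h^2$ by (E.3) and (E.4).

Take $f(y)=\max_{|x|\le R}\{x\cdot y-\varphi(x)\}$. Outside $\mathcal E$ we have $X\in\partial f(Y)$ and
$$f(Y+z)-f(Y)-X\cdot z\ge(X'-X)\cdot z-B.$$
By (E.5), $t|X'-X|\le B+\Delta_tf(Y)$ there. With (E.1) and (E.6), this gives $d\lesssim(hd+h^2)/t+t+h$. Choose $t=(hd+h^2)^{1/2}$ and solve for $d$. The result is
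$$d\lesssim h,\qquad\Theta\lesssim h^2,\qquad\mathbb E|g(X)|\lesssim h.\tag{E.7}$$

**Step 4: evaluation at a new point.** Now take $f(y)=\max_{|x|\le R}\{x\cdot y-\psi(x)\}$ and $\xi=\Delta_{2h}f(Y)/h$, so that $\mathbb E\xi\lesssim h$. Fix $p\in\partial f(Y)$. If $|y-Y|\le h$, $q\in\partial f(y)$ and $|v|=1$, then
$$h(q-p)\cdot v\le f(y+hv)-f(Y)-p\cdot(y+hv-Y)\le h\xi.$$
Any two subgradients at points within $h$ of $Y$ therefore differ by at most $2\xi$.

Both $Y'$ and $S-m'$ lie within $h$ of $Y$. Suppose that $\mathcal E$ fails and $\xi\le1/2$. Then $X'\in\partial f(Y')$. Every maximizer $q$ of $x\cdot(S-m')-\psi(x)$ over $|x|\le R$ belongs to $\partial f(S-m')$, so $|q-X'|\le2\xi$ and $|q|<R$. By concavity, these are exactly the maximizers over $\mathbb R^k$, that is, the points appearing in the definition of $O_\nu(S)$.

Also $O_\mu(S)=\varphi(X)-\min\varphi$. With $c_0=\min\varphi-\min\psi$, we obtain
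$$|O_\nu(S)-O_\mu(S)-c_0|\le\sqrt k\,(2\xi+|X'-X|)+|g(X)|.$$
The excluded event has probability at most $h+2\mathbb E\xi\lesssim h$. The lemma follows from (E.7). ∎

## Appendix F. Proof of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** We use the dyadic method of Ajtai, Komlós and Tusnády (1984) and García Trillos and Slepčev (2015), keeping track of the constants.

First let $\pi,\pi'$ be measures of equal mass on a convex body $K\subset\mathbb S_k$. Suppose their densities relative to $U$ are at least $\beta$ and differ by at most $\varepsilon$. We claim that they can be coupled within distance $t=(\varepsilon/\beta)\operatorname{diam}K$.

For closed $E\subset K$, let $E^t$ be its closed $t$-neighborhood in $K$. The isoperimetric inequality of Lovász and Simonovits (1993) gives
$$U(E^t\setminus E)\ge\frac t{\operatorname{diam}K}\min\{U(E),U(K\setminus E^t)\}.$$
If the minimum is $U(E)$, then $\pi'(E^t)\ge\pi(E)-\varepsilon U(E)+\beta U(E^t\setminus E)\ge\pi(E)$. Otherwise the same estimate gives $\pi(K\setminus E)\ge\pi'(K\setminus E^t)$, which is again $\pi'(E^t)\ge\pi(E)$. Strassen's theorem yields the coupling.

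The hyperplanes $s_i\in2^{-j}\mathbb Z$ and $s_i-s_l\in2^{-j}\mathbb Z$ cut $\mathbb S_k$ into $2^{jk}$ congruent simplices of diameter $2^{-j}\sqrt k$. These partitions are nested. Put $\varepsilon_j=(6A2^{jk}\log n/n)^{1/2}$. If $\varepsilon_0>1/2$, the lemma is trivial. Otherwise let $J$ be the largest index with $\varepsilon_J\le1/2$.

There are at most $n/2$ cells of levels up to $J$. For a cell $K$ of level $j$, Chernoff's bound gives $|\nu(K)/\mu(K)-1|\le\varepsilon_j$ except with probability $2n^{-2}$. So all these inequalities hold with probability at least $1-1/n$.

On that event, put $\pi_j=\sum_K(\nu(K)/\mu(K))\,\mu|_K$, summed over cells of level $j$. Then $\pi_0=\mu$. The densities of $\pi_{j-1}$ and $\pi_j$ are at least $1/(2A)$ and differ by at most $2A\varepsilon_j$. Their masses agree on cells of level $j-1$. Hence
$$W_\infty(\mu,\nu)\le2^{-J}\sqrt k+8A^2\sqrt k\sum_{j=1}^J2^{-j}\varepsilon_j.$$
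Here $J\le\log_2n$ and $2^{-J}\le2(24A\log n/n)^{1/k}$. Each summand is at most $2^{-J}$ if $k\ge2$, and at most $\varepsilon_0$ if $k=1$. ∎

**Proof of Lemma 3.3.** Here $\lesssim$ hides a factor $(2kA)^C$. The variable $O_\mu(S)$ has the law of $Z$ and has no atom at zero. For $k\ge2$, Lemma A.1(a) reduces the claim to $G(t)\lesssim t$ for $t\le1$.

Let $K=\{\varphi\le\min\varphi+t\}$. By John's theorem, $K$ contains an ellipsoid whose $k$-fold dilate about its center contains $K$. Choose two of its principal directions $v_1,v_2$, with semi-axes $l_1,l_2$. We bound $G(t)=P(X\in K)$ in two ways.

The marginal density of $(v_1\cdot X,v_2\cdot X)$ has a $\sqrt k$-Lipschitz logarithm, so it is at most $k/(2\pi)$. The projection of $K$ has area at most $4k^2l_1l_2$. Thus
$$G(t)\lesssim l_1l_2.$$

On each chord of $K$ parallel to $v_i$, the total variation of $\varphi$ is at most $2t$. The volume of a convex body is at least $1/k$ times the length of any chord times the volume of the projection along that chord. Therefore
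$$\int_K|v_i\cdot\nabla\varphi|\,dx\le kt\operatorname{vol}(K)/l_i.$$
The density $e^{-\varphi}$ varies by at most a factor $e$ on $K$. By Markov's inequality, given $X\in K$, both bounds $|v_i\cdot\nabla\varphi(X)|\le4ekt/l_i$ hold together with probability at least $1/2$.

A planar log-concave density with covariance $\Sigma$ is at most $C/\sqrt{\det\Sigma}$ (Lovász and Vempala, 2007). The planar marginals of $U$ are log-concave. By Lemma A.1(c) and $\mu\le AU$, those of $\mu$ have densities $\lesssim1$. Hence
$$G(t)\lesssim t^2/(l_1l_2).$$
Multiplying the two bounds gives $G(t)\lesssim t$. For $k=1$, the same argument with one direction gives $G(t)\lesssim\sqrt t$. ∎

## Appendix G. Proof of the lower bound in Theorem 3.2

We perturb the function $H$ in Proposition 2.1, so that the depth of every alternative is explicit, and then apply Assouad's method. Huang, Jiang and Wang (2026) likewise single out one cardinality in their lower bound for empirical measures of point processes.

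**The alternatives.** Fix $k\ge2$. Let $H_0=(k+1)\sum_iu_i\log u_i$, let $m$ be the mean of $U$, and let $O_0=O_U=-\sum_i\log((k+1)u_i)$. For $v\in\mathbb R^k$, put $v_0=v_{k+1}=0$. Cauchy–Schwarz gives
$$v^T\nabla^2H_0\,v=(k+1)\sum_i\frac{(v_i-v_{i-1})^2}{u_i}\ge(k+1)\Big(\sum_i|v_i-v_{i-1}|\Big)^2\ge|v|^2.$$

For a small $c_1\le1/20$, depending only on $a$ and $b$, set
$$\varepsilon=\frac1{2(k+2)},\qquad\delta=\frac{c_1}k,\qquad t=\frac{c_1}k\,n^{-1/k}.$$
Let $E=\{s:\min_iu_i\ge\varepsilon,\ u_1\ge u_2+\varepsilon\}$. It contains all points with $u=(2\varepsilon,\varepsilon,\dots,\varepsilon)+u'/2$, where $u'$ is a probability vector with $u_1'\ge u_2'$. So $U(E)\ge2^{-k-1}$.

Choose a maximal $2t$-separated set $\{z_j\}\subset E$, and let $B_j$ be the disjoint open balls with centers $z_j$ and radius $t$. Since $t\le\varepsilon/5$, on these balls we have $u_i\ge\varepsilon/2$, $u_1>u_2$ and $0\le O_0\le3k$. The function $u_1-u_2$ is $\sqrt5$-Lipschitz and vanishes at $m$, so $|z_j-m|\ge\varepsilon/\sqrt5$.

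Let $\beta(z)=(1-|z|^2)_+^3$ and $\beta_j(s)=\delta t^2\beta((s-z_j)/t)$, so that $\|\nabla^2\beta_j\|\le6\delta$. For signs $\omega_j=\pm1$, put $H_\omega=H_0+\sum_j\omega_j\beta_j$. Its Hessian is positive definite. Its gradient maps onto $\mathbb R^k$, because it agrees with $H_0$ near $\mathbb B_k$, where the slope is infinite. Proposition 2.1 gives a law $\mu_\omega$ with outlyingness
$$O_\omega=O_0+\sum_j\omega_j\eta_j,\qquad\eta_j(s)=\nabla\beta_j(s)\cdot(s-m)-\beta_j(s).$$

The density $d\mu_\omega/dU$ is proportional to a function $q_\omega$ that equals one outside the balls. On $B_j$,
$$q_\omega=e^{-\omega_j\eta_j}\det\big(I+\omega_j(\nabla^2H_0)^{-1}\nabla^2\beta_j\big).$$
Thus $|\log q_\omega|\le Cc_1$. Choose $c_1$ so small that $\mu_\omega$ is $\gamma$-regular, where $\gamma=\min\{2,(b/a)^{1/4}\}$.

Let $P_\omega$ be the Poisson process of rate $\lambda_0=\sqrt{ab}$ with its conditional law on $\mathbb S_k$ replaced by $\mu_\omega$. Its likelihood ratio $\Lambda$ against the Poisson process lies in $[1/\gamma,\gamma]$. If $\Pi_x$ is a Poisson process of rate $\lambda_0$ on $(x,1]$, the conditional intensity of $P_\omega$ at time $x$ is
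$$\lambda_0\,\frac{\mathbb E\Lambda(\mathcal H_x\cup\{x\}\cup\Pi_x)}{\mathbb E\Lambda(\mathcal H_x\cup\Pi_x)}\in[\lambda_0\gamma^{-2},\lambda_0\gamma^2]\subset[a,b],$$
where the expectations are over $\Pi_x$. So $P_\omega\in\mathcal P(a,b)$.

**Neighbors are hard to distinguish.** If $\omega$ and $\omega'$ differ only at $j$, then for small $c_1$,
$$\mathrm{TV}(P_\omega^{\otimes n},P_{\omega'}^{\otimes n})\le Cn\,U(B_j)\le Cn\,k!\,(2t)^k\le C(2c_1)^k\le\tfrac12.\tag{G.1}$$

**Neighbors rank many pairs differently.** Let $v_j=(z_j-m)/|z_j-m|$, and let $F_j\subset B_j$ be the ball with center $z_j+tv_j/2$ and radius $t/4$. For $s=z_j+tz\in F_j$, we have $z\cdot v_j\ge1/4$ and $|z|\le3/4$. Since $\nabla\beta(z)=-6(1-|z|^2)^2z$, it follows that $\nabla\beta(z)\cdot v_j\le-1/4$. Therefore, with $\tau=\delta t\varepsilon/9$,
$$\eta_j(s)=\delta t\,\nabla\beta(z)\cdot(z_j-m)+\delta t^2\big(\nabla\beta(z)\cdot z-\beta(z)\big)\le-\tau.$$
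The balls with centers $z_j$ and radius $2t$ cover $E$. So $F=\bigcup_jF_j$ satisfies $U(F)\ge8^{-k}2^{-k-1}$.

Let $F'$ be the image of $F$ under the exchange of $u_1$ and $u_2$. This exchange preserves $U$ and $O_0$. The set $F'$ meets none of the balls $B_j$, so $O_\omega=O_0$ on $F'$. Define
$$\mathcal R=\{(s,s')\in F\times F':|O_0(s)-O_0(s')|<\tau\}.$$
Cover $[0,3k]$ by at most $4k/\tau$ disjoint half-open intervals $I$ of length $\tau$. By Cauchy–Schwarz,
$$U\otimes U(\mathcal R)\ge\sum_IU(F\cap\{O_0\in I\})^2\ge\frac\tau{4k}\,U(F)^2.$$

If $(s,s')\in\mathcal R$ and $s\in F_j$, changing $\omega_j$ reverses the true order of $s$ and $s'$. By (G.1), for any estimator, the probabilities of misranking this pair under the two alternatives sum to at least $1/2$. Average over $\omega$, integrate over $\mathcal R$, and use $\mu_\omega\ge U/2$. We obtain
$$\max_\omega\mathbb E_\omega L_k\ge\frac1{16}\,U\otimes U(\mathcal R)\ge\frac{\tau}{256\,k}\,256^{-k}\ge c^kn^{-1/k},$$
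with $c>0$ depending only on $a$ and $b$. ∎
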